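# Mesh-Independent Global Complexity of a Smoothing Newton Method for Two Classes of Singular Affine Differential Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Newton's method for Runge-Kutta discretizations of affine differential variational inequalities (DVIs) with constant matrices and a polytope as control set. The matrix of the variational inequality may be singular or zero. We prove that $O(\log^2(1/\varepsilon))$ full steps of a smoothing Newton method reduce the residual below $\varepsilon$ at every grid point. The bound is global, is independent of the mesh, and needs no assumption on the switching structure. It holds for initial value problems under a passivity-type or diagonal dominance condition. It also holds for linear-quadratic Nash games without state-control products in the costs, under Goh's coercivity condition together with a symmetry or diagonal dominance condition. In both classes the semismooth Newton method can need as many iterations as there are time steps, for all step lengths and all choices from the generalized Jacobian.

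**Key words:** *differential variational inequality, differential Nash game, singular control, Runge-Kutta methods, smoothing Newton method, mesh independence*

**Mathematics Subject Classification:** *90C33, 49M15, 49N70, 65K15*

## 1 Introduction

An affine DVI in the sense of Pang and Stewart [17] reads

$$\dot x=Ax+Bu+f(t),\qquad x(0)=x^0,\qquad u(t)\in\mathcal S\big(K,\;d(t)+Dx(t)+E\,\cdot\big),\qquad t\in[0,T]. \tag{1.1}$$

Here $x(t)\in\mathbb R^s$, and $\mathcal S(K,G)$ is the set of $u\in K$ with $G(u)^T(v-u)\ge0$ for all $v\in K$. Throughout, $K\subset\mathbb R^m$ is a polytope with more than one point and all matrices are constant. Given functions of time, such as $f$ and $d$, are only assumed to be bounded.

Steffensen [19] combined Runge-Kutta time-stepping for such problems with a semismooth Newton method. She proved local superlinear convergence within one time step when $K$ is a box and $E$ is strictly diagonally dominant with positive diagonal. Differential games lead to boundary value problems, so her experiments treat all $N$ time steps at once. The reported iteration counts depend on the chosen element of the generalized Jacobian, and they rise sharply as the control costs decrease. Her paper leaves open how to globalize the method, how to choose the Newton matrix, and how to analyse boundary value problems.

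We address these three questions for two classes of problems in which $E$ may vanish, so that sliding modes, bang-bang arcs and singular arcs occur. Our main result, Theorem 3.5, states that

$$C\log^2(R/\varepsilon)$$

undamped Newton steps give accuracy $\varepsilon$ under Assumption 2.2 or 2.3 below. Here $R$ bounds the inhomogeneous data and the starting point, and $C$ is independent of $N$. Each step costs $O(N)$ operations. For a box the Newton matrices have the form used in [19], but the derivative of the projection is replaced by weights strictly between $0$ and $1$. Proposition 4.2 shows that the method of [19] admits no mesh-independent bound on these classes.

The mesh independence theorem of Hintermüller and Ulbrich [11] is local and requires semismoothness in function space. Recent globalizations assume a contraction [1], strong convexity [23] or strong monotonicity [18]. Without such assumptions, the standard bound for monotone problems is $O(\sqrt N\log(1/\varepsilon))$ interior point steps [13]. The square root persists in the recent analysis [15] and in the smoothing Newton method of [7]. For the two classes considered here, we know of no earlier bound on Newton steps that avoids powers of both $N$ and $1/\varepsilon$.

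Several of our ingredients are known. The smoothing is the logit response [16], whose path was followed numerically in [21]; see also [5]. The relative stability of exponential weights is used in [3, 6]. Bounds that are uniform over diagonal scalings appear in [20, 22]. The norms of Section 2 come from the theory of the Skorokhod problem [8, 10, 14], and the use of the primitive of the control is due to Goh [9]. Our contribution is a maximum principle for the discrete DVI that is uniform in the mesh and in the Newton weights, and the complexity bound that follows from it.

Section 2 proves the maximum principle. Section 3 analyses the Newton method, and Section 4 contains examples and the lower bound.

### 1.1 Applications

Problem (1.1) models relay systems, dry friction and passive circuits. Our second application is the open-loop Nash game with

$$\dot x=Ax+\sum_\nu B_\nu u_\nu+f(t)=Ax+Bu+f(t),\qquad x(0)=x^0 .$$

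Here $K$ is the product of the players' control polytopes, and player $\nu$ minimizes

$$\int_0^T\Big[\tfrac12x^TQ_\nu x+a_\nu(t)^Tx+u_\nu^T\Big(d_\nu(t)+\tfrac12E_{\nu\nu}u_\nu+\sum_{\mu\ne\nu}E_{\nu\mu}u_\mu\Big)\Big]dt+\tfrac12x(T)^TS_\nu x(T)+b_\nu^Tx(T). \tag{1.2}$$

The matrices $Q_\nu,S_\nu,E_{\nu\nu}$ are symmetric. The optimality conditions form an affine boundary value DVI with matrix $E=(E_{\nu\mu})$.

Let $x^\nu$ solve $\dot x^\nu=Ax^\nu+B_\nu u_\nu$, $x^\nu(0)=0$. We associate with the game the block matrix $M=(B_\nu^TQ_\nu B_\mu)_{\nu,\mu}$ and the quadratic form

$$\mathcal Q(u)=\int_0^Tu^TEu\,dt+\sum_{\nu,\mu}\Big[\int_0^T(x^\nu)^TQ_\nu x^\mu\,dt+x^\nu(T)^TS_\nu x^\mu(T)\Big].$$

## 2 Runge-Kutta Time-Stepping and a Maximum Principle

Let $h=T/N$ and $t_n=nh$. For grid functions $u=(u_1,\dots,u_N)$ put

$$\|u\|_\infty=\max_n|u_n|,\qquad \langle u,v\rangle=h\sum_nu_n^Tv_n,\qquad \|u\|_2^2=\langle u,u\rangle ,$$

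where $|\cdot|$ is the Euclidean norm. As in [19], we fix a consistent Runge-Kutta method and keep the control constant on each step. For small $h$ this gives

$$x_n=\Phi x_{n-1}+h\Psi Bu_n+hf_n,\qquad x_0=x^0,\qquad \Phi=I+hA\Psi, \tag{2.1}$$

where $\Psi=I+O(h)$ is a rational function of $hA$ and $|f_n|\le C\sup|f|$. In this section $C$ denotes constants that depend only on the matrices, $K$, $T$ and the Runge-Kutta method.

For (1.1) we set $w_n=d(t_n)+Dx_n+Eu_n$. For the game we replace the integral in (1.2) by the rectangle rule with nodes $t_1,\dots,t_N$. The gradients of the players' costs with respect to $\langle\cdot,\cdot\rangle$ are then

$$w_{\nu,n}=d_\nu(t_n)+(Eu_n)_\nu+B_\nu^T\Psi^Tp_{\nu,n},\qquad p_{\nu,n}=\Phi^Tp_{\nu,n+1}+h\big(Q_\nu x_n+a_\nu(t_n)\big), \tag{2.2}$$

where $\Phi^Tp_{\nu,N+1}$ stands for $S_\nu x_N+b_\nu$.

In both cases $w=q+\mathcal Mu$ is an affine function of $u$, and the induced norm satisfies $\|\mathcal M\|_\infty\le C$. The discrete problem is to find $u\in K^N$ such that

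$$\operatorname{gap}(u):=\max_n\max_{v\in K}\,(q+\mathcal Mu)_n^T(u_n-v)=0 . \tag{2.3}$$

The gap controls the natural map of [19]. Indeed, for $u\in K^N$ the projection inequality gives $|u_n-\Pi_K(u_n-w_n)|^2\le\operatorname{gap}(u)$.

**Definition 2.1.** A triple $(B,D,E)$ is *admissible* if one of the following holds.

(a) $E$ is positive semidefinite, $r^TEr=0$ implies $Er=0$, and there is a symmetric positive definite $J$ with $D^Tr=JBr$ for all $r\in\ker E$.

(b) $K$ is a box with positive side lengths, $E$ is diagonal and nonnegative, and $DB$ is strictly row diagonally dominant with positive diagonal.

In case (a), $E$ need not be symmetric, but $\ker E=\ker E^T$.

**Assumption 2.2** (initial value problems)**.** The triple $(B,D,E)$ in (1.1) is admissible.

**Assumption 2.3** (games)**.** The triple $(I,M,E)$ is admissible, and there is $c_0>0$ such that

$$\mathcal Q(u)\ge c_0\Big(\int_0^T|U|^2dt+\operatorname{dist}(U(T),Z)^2\Big),\qquad U(t)=\int_0^tu, \tag{2.4}$$

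for all $u\in L^2(0,T;\mathbb R^m)$. In case (a),

$$Z=\{r\in\ker E:\ S_\nu Br=0\text{ and }S_\nu B_\nu r_\nu=0\text{ for all }\nu\}.$$

In case (b), $Z=\mathbb R^m$ if all $S_\nu$ vanish, and $Z=\{0\}$ otherwise.

Condition (2.4) is coercivity in the sense of Goh, which is familiar from singular control [2]. It involves the primitive of $u$ rather than $u$ itself, and it allows $E=0$.

We fix a representation $K=\sum_jK_j$ as a Minkowski sum of polytopes. For a box the summands are segments parallel to the axes. Otherwise any representation will do, including the trivial one. Let $\ell$ be the total number of vertices of the summands. Let $\Gamma$ be the family of vectors $v-v'$, indexed by the ordered pairs of distinct vertices of a common summand. Put $\Delta=\max_{c\in\Gamma}|c|$ and

$$\mathcal C_\delta(w)=\operatorname{cone}\{c\in\Gamma:\ c^Tw\le\delta\},\qquad w\in\mathbb R^m,\ \delta\ge0 .$$

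Since $\Gamma=-\Gamma$, inspecting the sign of each coefficient shows that

$$\sum_{c\in\Gamma}\lambda_c(\beta_c-c^Tw)\,c\in\mathcal C_\delta(w)\qquad\text{whenever }\lambda_c\ge0,\ |\beta_c|\le\delta . \tag{2.5}$$

**Definition 2.4.** The operator $\mathcal M$ satisfies the *maximum principle* with constant $\kappa\ge1$ if, for all grid functions $u$ and all $\delta\ge0$,

$$u_n\in\mathcal C_\delta\big((\mathcal Mu)_n\big)\ \text{ for all }n\qquad\Longrightarrow\qquad\|\mathcal Mu\|_\infty\le\kappa\delta .$$

To establish this property we need two finite-dimensional lemmas. We say that $\xi$ *supports* a norm $\|\cdot\|_*$ at $x$ if $\xi^Tx=\|x\|_*$ and $\xi^Tz\le\|z\|_*$ for all $z$. The first lemma is a form of the geometric fact behind the Lipschitz continuity of polyhedral Skorokhod maps with normal reflection [8, 14].

**Lemma 2.5.** *Let $\mathcal F\subset\mathbb R^s$ be finite and let $J$ be symmetric positive definite. There are a norm $\|\cdot\|_*$, a number $\theta>0$ and, for each $x\neq0$, a supporting vector $\xi(x)$ such that for all $b\in\mathcal F$*

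$$b^TJx<\theta\|x\|_*\quad\Longrightarrow\quad\xi(x)^Tb\le0 .$$

*Proof.* After a change of coordinates and of $\theta$, we may assume that $J=I$ and that all $b\in\mathcal F$ are unit vectors. Let $\mathcal H$ consist of $\mathbb R^s$ and all intersections of hyperplanes $b^\perp$, $b\in\mathcal F$. Let $\Pi_H$ be the orthogonal projection onto $H\in\mathcal H$, and let $\chi\in(0,1]$ be a lower bound for the nonzero numbers $|\Pi_Hb|$. Put $\alpha_0=0$ and $\alpha_j=\frac12(\chi/4)^{s-j}$ for $1\le j\le s$, and define

$$\|x\|_*=\max_{H\in\mathcal H}\frac{|\Pi_Hx|}{\sqrt{1-\alpha_{\operatorname{codim}H}^2}} .$$

By homogeneity we may take $\|x\|_*=1$. Choose a maximizing $H$, of codimension $j$, and put $y=\Pi_Hx$. Then $|y|^2=1-\alpha_j^2$, and $\xi(x)=y/|y|^2$ supports the norm at $x$. Since $|x|\le1$, we have $|x-y|\le\alpha_j$.

Suppose that $b^Ty>0$. Then $\Pi_Hb\ne0$, and $H'=H\cap b^\perp$ has codimension $j+1$. Hence

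$$\frac{(b^Ty)^2}{|\Pi_Hb|^2}=|y|^2-|\Pi_{H'}x|^2\ge\alpha_{j+1}^2-\alpha_j^2\ge(\alpha_{j+1}-\alpha_j)^2 .$$

It follows that $b^Tx\ge\chi(\alpha_{j+1}-\alpha_j)-\alpha_j\ge\chi\alpha_{j+1}/2$. Thus $\theta=\chi\alpha_1/2$ has the required property. □

**Lemma 2.6.** *Let $(B,D,E)$ be admissible. There are a norm $\|\cdot\|_*$, supporting vectors $\xi(x)$ and a constant $\gamma\ge1$ such that $u\in\mathcal C_\delta(Dx+Eu+g)$ and $|g|\le\delta$ imply*

1. *$|Eu|\le\gamma(\|x\|_*+\delta)$,*
2. *$\xi(x)^TBu\le\gamma\|x\|_*$, provided that $\|x\|_*>\gamma\delta$.*

*In case (a), given one $J$-orthogonal projection $\Pi$, we can also arrange that $\xi(x)^T\Pi x\ge0$ for all $x\ne0$.*

*Proof.* Put $w=Dx+Eu+g$.

*Case (a).* For each subset $S\subseteq\Gamma$ choose finitely many generators of the polyhedral cone $\operatorname{cone}(S)\cap\ker E$, scaled to lie in $\operatorname{conv}S$. Let $\mathcal F$ consist of the images of all these generators under $B$, together with a $J$-orthonormal basis of the range of $\Pi$ and the negatives of its vectors. Take the norm of Lemma 2.5. Each basis vector $b$ then satisfies $(\xi(x)^Tb)(b^TJx)\ge0$. Summing over the basis gives the last assertion.

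Now write $u=\sum_{c\in S}\mu_cc$ with $\mu\ge0$ and $S=\{c\in\Gamma:c^Tw\le\delta\}$. Consider the homogeneous linear system

$$\mu'\ge0,\qquad c^TE\sum_{c'\in S}\mu'_{c'}c'\le0\quad(c\in S).$$

The vector $\mu$ violates it by at most $\delta+\Delta|Dx+g|$. By Hoffman's theorem [12], the distance to the solution set of a solvable system of linear inequalities is at most a constant times the violation. There are finitely many $S$, so the system has a solution $\mu'$ for which $r=\sum\mu'_cc$ satisfies

$$|u-r|\le C(\|x\|_*+\delta).$$

The inequalities give $r^TEr\le0$, and hence $Er=0$. This proves part 1.

The vector $r$ is a nonnegative combination of generators $r_i\in\operatorname{conv}S\cap\ker E$. They satisfy $r_i^Tw\le\delta$ and $r_i^TE=0$. Therefore

$$(Br_i)^TJx=r_i^TDx\le(1+\Delta)\delta .$$

If $\gamma\ge(1+\Delta)/\theta$ and $\|x\|_*>\gamma\delta$, Lemma 2.5 gives $\xi(x)^TBr\le0$. Thus $\xi(x)^TBu\le\|B(u-r)\|_*\le C\|x\|_*$, and part 2 holds for large $\gamma$.

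*Case (b).* Let $l_i$ be the side lengths of $K$. The inclusion $u\in\mathcal C_\delta(w)$ means that $\pm u_i>0$ implies $\pm w_i\le\delta/l_i$. Hence $|E_{ii}u_i|\le\delta/l_i+|(Dx+g)_i|$, which gives part 1.

Since $DB$ is invertible, there is a unique decomposition $x=By+z$ with $Dz=0$. Put $\|x\|_*=\max\{|y_1|,\dots,|y_m|,|z|\}$. If the maximum is $|z|$, there is a supporting vector that annihilates the range of $B$. Otherwise the maximum is $\pm y_i$ for some $i$, and we take this linear functional as $\xi(x)$, so that $\xi(x)^TBu=\pm u_i$. Diagonal dominance gives $\pm(Dx)_i\ge\theta\|x\|_*$ with a fixed $\theta>0$. If $\pm u_i>0$, then

$$\theta\|x\|_*-\delta\le\pm w_i\le\delta/l_i .$$

This is impossible when $\|x\|_*>\gamma\delta$ and $\gamma$ is large. □

**Theorem 2.7.** *Under Assumption 2.2 there are $\bar h>0$ and $\kappa$ such that $\mathcal M$ satisfies the maximum principle with constant $\kappa$ for all $h\le\bar h$. Under the hypothesis in Definition 2.4, the state generated by $u$ with $x^0=0$ and $f=0$ also satisfies $\|x\|_\infty\le\kappa\delta$.*

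*Proof.* Put $y_n=\Psi^{-1}x_n$. Since $\Psi$ commutes with $\Phi$,

$$y_n=\Phi y_{n-1}+hBu_n,\qquad(\mathcal Mu)_n=Dy_n+Eu_n+g_n,\qquad|g_n|\le Ch\|y_n\|_* .$$

We apply Lemma 2.6 with $\delta+|g_n|$ in place of $\delta$. If $h$ is small and $\|y_n\|_*>2\gamma\delta$, part 2 gives

$$\|y_n\|_*=\xi(y_n)^Ty_n\le\|\Phi y_{n-1}\|_*+h\gamma\|y_n\|_* .$$

In all cases, therefore, $\|y_n\|_*\le\max\{2\gamma\delta,\,(1+Ch)\|y_{n-1}\|_*\}$. Since $y_0=0$, we obtain $\|y_n\|_*\le2\gamma e^{CT}\delta$. Part 1 now gives $|Eu_n|\le C\delta$, and both claims follow. □

For games there is no forward recursion. We will split off a model problem, to which Lemma 2.6 applies, and control the rest by coercivity.

Let Assumption 2.3 hold. Let $P$ be the projection with kernel $Z$, taken $J$-orthogonal in case (a). In case (b) it is $0$ or $I$. We apply Lemma 2.6 to $(I,M,E)$, with $\Pi=I-P$ in case (a). In both cases

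$$\xi(y)^T(I-P)y\ge0\quad(y\neq0),\qquad MP=P^TMP . \tag{2.6}$$

In case (a) the second identity holds because $r^TMP=r^TJP=0$ for $r\in Z$. For a grid function $u$ put

$$U_n=h\sum_{k\le n}u_k,\qquad\|u\|_-^2=\|U\|_2^2+|PU_N|^2,\qquad[U]=\max_{i\le j}\Big|h\sum_{k=i}^jU_k\Big|\le\sqrt T\,\|U\|_2 .$$

**Lemma 2.8.** *Under Assumption 2.3 there is $c_1>0$ such that, for small $h$ and all grid functions $u,u'$,*

$$\langle u',\mathcal Mu\rangle=\langle u',Eu\rangle+\langle U',MU\rangle+\mathcal R(u',u),\qquad|\mathcal R(u',u)|\le C\|u'\|_-\big([U]+|PU_N|\big), \tag{2.7}$$

$$\langle u,\mathcal Mu\rangle\ge c_1\|u\|_-^2 . \tag{2.8}$$

*Proof.* Let $x^\nu$ be the discrete response to $u_\nu$ with zero data. Summation by parts in (2.1) gives $x^\nu=B_\nu U_\nu+z^\nu$ with

$$z^\nu_n=(\Psi-I)B_\nu U_{\nu,n}+h\sum_{k<n}\Phi^{n-1-k}A\Psi^2B_\nu U_{\nu,k}.$$

Write $\operatorname{var}\phi=|\phi_1|+\sum_n|\phi_{n+1}-\phi_n|$. Summation by parts also gives

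$$|\langle\phi,U\rangle|\le(\operatorname{var}\phi)\,[U]. \tag{2.9}$$

The kernel in the formula for $z^\nu$ has uniformly bounded variation in each of $n$ and $k$. Consequently

$$\|z^\nu\|_\infty\le C[U],\qquad\operatorname{var}z^\nu\le C\|U\|_2 .$$

With $z=\sum_\nu z^\nu$, and primes marking the responses to $u'$, the remainder in (2.7) is

$$\mathcal R(u',u)=\sum_\nu\Big(\langle z'^\nu,Q_\nu BU\rangle+\langle x'^\nu,Q_\nu z\rangle+(B_\nu U'_{\nu,N}+z'^\nu_N)^TS_\nu(BU_N+z_N)\Big).$$

By the definition of $Z$, we may replace $U_N$ and $U'_N$ in the last term by $PU_N$ and $PU'_N$. The preceding bounds then give (2.7).

For (2.8), note that in continuous time $x^\nu=B_\nu U_\nu+\hat z^\nu$, where

$$\hat z^\nu(t)=\int_0^te^{(t-t')A}AB_\nu U_\nu(t')\,dt' .$$

Insert $U(t)=r\sin(j\pi t/T)$ with $r\in\ker E$ into (2.4), and let $j\to\infty$. Then $\hat z^\nu\to0$ uniformly, so $r^TMr\ge c_0|r|^2$. By compactness of the unit sphere, $M+\beta E$ is positive semidefinite for some $\beta>0$.

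Given a grid function $u$, let $\hat u$ be the associated step function. Its primitive $\hat U$ interpolates $0,U_1,\dots,U_N$ linearly. Direct integration gives $\int|\hat U|^2\ge\frac16\|U\|_2^2$ and

$$\langle U,MU\rangle-\int_0^T\hat U^TM\hat U\,dt=\frac h2U_N^TMU_N+\frac{h^2}6\langle u,Mu\rangle\ge-Ch\langle u,Eu\rangle .$$

In the last step we used the choice of $\beta$ and $U_N^TEU_N\le T\langle u,Eu\rangle$.

For $t\in[t_{n-1},t_n]$, compare the coefficients of $U_k$ in $\hat z^\nu(t)$ and in $z^\nu_n$. They differ by $O(h^2)$ for $k\le n-2$, are $O(h)$ for $k=n-1,n$, and vanish for $k>n$. Hence $|\hat z^\nu(t)-z^\nu_n|\le C\sqrt h\,\|U\|_2$. Replacing $\hat z^\nu$ by $z^\nu_n$ in $\mathcal Q(\hat u)$ therefore costs at most $C\sqrt h\,\|u\|_-^2$.

After this replacement, $\hat U$ enters the mixed terms only through its cell means $U_n-\frac h2u_n$. Since $[\frac h2u]\le\sqrt h\,\|U\|_2$, inequality (2.9) lets us replace these means by $U_n$ at the same cost. Altogether,

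$$\langle u,\mathcal Mu\rangle\ge\mathcal Q(\hat u)-Ch\langle u,Eu\rangle-C\sqrt h\,\|u\|_-^2 .$$

By (2.4) we have $\|u\|_-^2\le C\mathcal Q(\hat u)$, and hence also $\langle u,Eu\rangle\le\mathcal Q(\hat u)+C\|u\|_-^2\le C\mathcal Q(\hat u)$. This proves (2.8) for small $h$. □

By (2.8), each discrete cost is convex in the player's own control, and (2.3) has exactly one solution. This solution is the Nash equilibrium of the discrete game.

**Theorem 2.9.** *Under Assumption 2.3 there are $\bar h>0$ and $\kappa$ such that $\mathcal M$ satisfies the maximum principle with constant $\kappa$ for all $h\le\bar h$.*

*Proof.* Since $\mathcal C_0\subseteq\mathcal C_\delta$, it suffices to treat $\delta>0$. Let $w=\mathcal Mu$ and $u_n\in\mathcal C_\delta(w_n)$. Every generator $c$ of this cone has $2\delta-c^Tw_n>0$. We can therefore write

$$u_n=\sum_c\lambda_{n,c}(2\delta-c^Tw_n)\,c,\qquad\lambda_{n,c}\ge0 .$$

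*Step 1: the model problem.* For an unknown grid function $y$ define $G_0=0$ and

$$G_n=\frac{y_n-y_{n+1}}h\quad(0<n<N),\qquad G_N=(hI+P)^{-1}y_N=\frac{y_N}{1+h}+\frac{(I-P)y_N}{h(1+h)},$$

$$u^1_n=\frac{G_n-G_{n-1}}h+2\gamma y_n,\qquad w^1_n=My_n+Eu^1_n .$$

We determine $y$ from the square linear system

$$u^1_n=\sum_c\lambda_{n,c}(2\delta-c^Tw^1_n)\,c,\qquad n=1,\dots,N. \tag{2.10}$$

By (2.5), any solution has $u_n^1\in\mathcal C_{2\delta}(w_n^1)$. Let $n$ maximize $\|y_n\|_*$, suppose that $\|y_n\|_*>2\gamma\delta$, and put $\xi=\xi(y_n)$. Maximality gives $\xi^TG_{n-1}\le0$. It also gives $\xi^TG_n\ge0$ if $n<N$, and for $n=N$ this follows from (2.6). Thus $\xi^Tu^1_n\ge2\gamma\|y_n\|_*$, contrary to part 2 of Lemma 2.6.

Hence $\|y_n\|_*\le2\gamma\delta$ for all $n$. The same argument with $\delta=0$ in (2.10) shows that the homogeneous system has only the trivial solution. So (2.10) is solvable, and part 1 of Lemma 2.6 gives

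$$\|y\|_\infty+\|w^1\|_\infty\le C\delta .$$

*Step 2: the defect.* We have $y_n=h\sum_{k\ge n}G_k+PG_N$ and $PG_N=Py_N/(1+h)$. Moreover, $U^1=G+2\gamma Y$ with $Y_n=h\sum_{k\le n}y_k$. Therefore $[U^1]+|PU^1_N|\le C\delta$, and

$$\langle u',My\rangle=\langle U',MG\rangle+(U'_N)^TMPG_N .$$

By (2.6) and (2.7), the defect $e=\mathcal Mu^1-w^1$ satisfies

$$|\langle u',e\rangle|=\big|2\gamma\langle U',MY\rangle-(PU'_N)^TMPG_N+\mathcal R(u',u^1)\big|\le C\delta\,\|u'\|_- . \tag{2.11}$$

*Step 3: the correction.* Put $u^2=u-u^1$ and $w^2=w-w^1=\mathcal Mu^2+e$. Then

$$u^2_n=-\sum_c\lambda_{n,c}(c^Tw^2_n)\,c,$$

so $\langle u^2,w^2\rangle\le0$. Together with (2.8) and (2.11), this yields $\|u^2\|_-\le C\delta$.

Let $g=w^2-Eu^2$. By (2.7) and (2.11), $|\langle u',g\rangle|\le C\delta\|u'\|_-$ for all $u'$. Take $u'$ supported at one node, with a value of length $1/h$ there. Then $\|u'\|_-\le C$, and so $\|g\|_\infty\le C\delta$.

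Finally, $u_n^2\in\mathcal C_0(Eu^2_n+g_n)$ by (2.5). Part 1 of Lemma 2.6, applied with $x=0$ and with $|g_n|$ in place of $\delta$, gives $\|Eu^2\|_\infty\le C\delta$. Since $w=w^1+Eu^2+g$, the proof is complete. □

**Remark 2.10.** For a box, the constant $\kappa$ can be chosen uniformly over all additional diagonal control costs. To see this, let $w=\mathcal Mu$ and $w'_{n,i}=w_{n,i}+\alpha_iu_{n,i}$ with $\alpha_i\ge0$, and suppose that $u_n\in\mathcal C_\delta(w'_n)$. If $\pm u_{n,i}>0$, then $\pm w_{n,i}\le\pm w'_{n,i}\le\delta/l_i$. Hence $\|w\|_\infty\le\kappa\delta$ and $|w'_{n,i}|\le\max\{\kappa,1/l_i\}\,\delta$.

## 3 Smoothing Newton Method

For $\tau>0$, $w\in\mathbb R^m$ and a vertex $v$ of $K_j$, put

$$p_v=\frac{\exp(-v^Tw/\tau)}{\sum_{v'\in\operatorname{vert}K_j}\exp(-v'^Tw/\tau)},\qquad\pi_\tau(w)=\sum_j\sum_{v\in\operatorname{vert}K_j}p_v\,v\in K .$$

Let $\bar v$ be the mean of the vertices of $K_j$ with these weights. Then $\nabla\log p_v=-(v-\bar v)/\tau$, and

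$$\Lambda_\tau(w):=-\pi_\tau'(w)=\sum_{c\in\Gamma}\lambda_c\,cc^T,\qquad\lambda_c=\frac{p_vp_{v'}}{2\tau}\quad\text{for }c=v-v' . \tag{3.1}$$

We apply these maps to grid functions node by node, and we approximate (2.3) by the smooth equation

$$w=q+\mathcal M\pi_\tau(w). \tag{3.2}$$

The algorithm takes one Newton step for each value of $\tau$.

**Algorithm 1**: Smoothing Newton Method

1. Choose $w^0$, $\varepsilon>0$, $\sigma\ge2$ and $\rho\ge\max\{3,\,1/\varepsilon,\,\|w^0\|_\infty,\,\|q\|_\infty,\,\|\mathcal M\|_\infty\}$. Put $L=\log\rho$ and $k_*=\lceil\sigma L\log(\sigma^2\rho^3)\rceil$.
2. For $k=0,\dots,k_*$, put $\tau_k=\sigma\rho\exp(-k/(\sigma L))$ and solve the linear system
$$u^{k+1}=\pi_{\tau_k}(w^k)-\Lambda_{\tau_k}(w^k)(w^{k+1}-w^k),\qquad w^{k+1}=q+\mathcal Mu^{k+1}. \tag{3.3}$$
3. Return $(u,w)=(u^{k_*+1},w^{k_*+1})$.

If the states and adjoint states are kept as unknowns, (3.3) is a banded system whose bandwidth is independent of $N$. It can thus be solved in $O(N)$ operations.

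For a box, $\Lambda=\Lambda_{\tau_k}(w^k_n)$ is diagonal. In the case of (1.1), multiplying the first equation of (3.3) by $(I+\Lambda)^{-1}$ gives the block row $\big(\tilde\Lambda D,\ I-\tilde\Lambda(I-E)\big)$ with $\tilde\Lambda=\Lambda(I+\Lambda)^{-1}$. This is the last block row of the Newton matrix in [19, (3.3)], now with diagonal weights in $(0,1)$.

In Lemmas 3.1–3.3, $\mathcal M$ is any linear operator that satisfies the maximum principle with constant $\kappa$. Through Theorem 3.4, constants depend only on $\kappa$ and on the representation of $K$.

**Lemma 3.1.** *Let $\Lambda_n=\sum_c\lambda_{n,c}cc^T$ with $\lambda_{n,c}\ge0$. Then $I+\mathcal M\Lambda$ is invertible and $\|(I+\mathcal M\Lambda)^{-1}\|_\infty\le1+\kappa\Delta$. If $b_n=\sum_c\lambda_{n,c}\beta_{n,c}c$ with $|\beta_{n,c}|\le\delta$, then*

$$\|(I+\mathcal M\Lambda)^{-1}\mathcal Mb\|_\infty\le\kappa\delta . \tag{3.4}$$

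*Proof.* If $(I+\mathcal M\Lambda)e=\mathcal Mb$, then $e=\mathcal Mu$ with $u=b-\Lambda e$. By (2.5), $u_n\in\mathcal C_\delta(e_n)$, so $\|e\|_\infty\le\kappa\delta$. The case $\delta=0$ gives invertibility. The bound on the inverse follows from (3.4) and the identity $(I+\mathcal M\Lambda)^{-1}=I-(I+\mathcal M\Lambda)^{-1}\mathcal M\Lambda$. □

**Lemma 3.2.** *For every $\tau>0$, equation (3.2) has a unique solution $w(\tau)$. It depends smoothly on $\tau$, and*

$$\|w'(\tau)\|_\infty\le C_1\log(3+\rho/\tau).$$

*Proof.* Since $\pi_\tau$ is bounded, Brouwer's theorem gives a solution. The difference of two solutions lies in the kernel of $I+\mathcal M\bar\Lambda$, where $\bar\Lambda$ is the average of (3.1) along the segment between them. Lemma 3.1 gives uniqueness, and the implicit function theorem gives smoothness.

Since $\pi_\tau(w)$ depends only on $w/\tau$, differentiation yields

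$$(I+\mathcal M\Lambda)w'=\mathcal Mb,\qquad b_n=\sum_c\lambda_{n,c}\beta_{n,c}c,\qquad\beta_{n,c}=c^Tw_n/\tau .$$

Put $\delta=2\log(3+\rho/\tau)$. By (3.4), the terms with $|\beta_{n,c}|\le\delta$ contribute at most $\kappa\delta$ to $\|w'\|_\infty$.

For the other terms we use $p_vp_{v'}\le\exp(-|\beta_{n,c}|)$, which gives

$$\lambda_{n,c}|\beta_{n,c}|\le\tau^{-1}\exp(-|\beta_{n,c}|/2)\le1/\rho .$$

Since $\|\mathcal M\|_\infty\le\rho$, these terms contribute at most $(1+\kappa\Delta)\ell^2\Delta$. □

**Lemma 3.3.** *Let $\eta=\min\{1/(2\Delta),\,1/(16\kappa\Delta^2)\}$ and $\|w-w(\tau)\|_\infty\le\eta\tau$. Then one step (3.3) from $w$ with parameter $\tau$ produces $(u^+,w^+)$ with*

$$\|w^+-w(\tau)\|_\infty\le\eta\tau/4,\qquad u^+\in K^N,\qquad\operatorname{gap}(u^+)\le2\ell\tau .$$

*Proof.* Put $e=w-w(\tau)$ and $e^+=w^+-w(\tau)$. Let $\lambda_{n,c}$ be the weights (3.1) at $w$, and let $\bar\lambda_{n,c}$ be their averages along the segment from $w$ to $w(\tau)$. Subtracting (3.2) from (3.3) gives

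$$(I+\mathcal M\Lambda)e^+=\mathcal Mb,\qquad b_n=\sum_c\lambda_{n,c}\Big(1-\frac{\bar\lambda_{n,c}}{\lambda_{n,c}}\Big)(c^Te_n)\,c .$$

The function $\log\lambda_c$ has Lipschitz constant $2\Delta/\tau$, and $2\Delta|e_n|\le\tau$. Hence $|1-\bar\lambda_{n,c}/\lambda_{n,c}|\le4\Delta|e_n|/\tau$. By (3.4),

$$\|e^+\|_\infty\le4\kappa\Delta^2\|e\|_\infty^2/\tau\le\eta\tau/4 .$$

In particular, $\Delta\|w^+-w\|_\infty\le\tau$. At a node $n$ we have $u_n^+=\sum_j\sum_vp_v^+v$ with

$$p_v^+=p_v\big(1-(v-\bar v)^T(w_n^+-w_n)/\tau\big)\in[0,2p_v].$$

These weights sum to one on each $K_j$, so $u_n^+\in K$.

Put $g_v=v^Tw_n-\min_{v'\in K_j}v'^Tw_n$. Then $p_vg_v\le g_v\exp(-g_v/\tau)\le\tau/2$. The gap at node $n$ is a sum over the summands $K_j$, and the term belonging to $K_j$ is at most

$$\Delta|w_n^+-w_n|+2\sum_vp_vg_v\le(1+|\operatorname{vert}K_j|)\,\tau .$$

Summing over $j$ proves the last claim. □

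**Theorem 3.4.** *Let $\mathcal M$ satisfy the maximum principle with constant $\kappa$. There is $\sigma_0$, depending only on $\kappa$ and the representation of $K$, such that for $\sigma\ge\sigma_0$ the output of Algorithm 1 satisfies*

$$u\in K^N,\qquad\operatorname{gap}(u)\le\varepsilon,\qquad\|w-(q+\mathcal Mu^*)\|_\infty\le\varepsilon$$

*for a solution $u^*$ of (2.3).*

*Proof.* We have $\tau_{k+1}\ge\tau_k/2$, and $\tau_*:=\tau_{k_*}$ lies between $1/(2\sigma\rho^2)$ and $1/(\sigma\rho^2)$. In particular,

$$\log(3+\rho/\tau)\le L\,(3+\log(3\sigma))\qquad\text{for }\tau\ge\tau_* .$$

We show by induction that $\|w^k-w(\tau_k)\|_\infty\le\eta\tau_k$ for $k\le k_*$. For $k=0$ the left side is at most $(2+\max_{v\in K}|v|)\rho$, so the claim holds for large $\sigma$. If it holds for some $k<k_*$, then Lemmas 3.2 and 3.3, together with $\tau_k-\tau_{k+1}\le\tau_k/(\sigma L)$, give

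$$\|w^{k+1}-w(\tau_{k+1})\|_\infty\le\frac{\eta\tau_k}4+C_1\frac{3+\log(3\sigma)}\sigma\,\tau_k\le\frac{\eta\tau_k}2\le\eta\tau_{k+1}$$

for large $\sigma$. Applying Lemma 3.3 to the last step, we obtain $u\in K^N$ and $\operatorname{gap}(u)\le2\ell/(\sigma\rho^2)\le\varepsilon$.

The bound of Lemma 3.2 is integrable at $\tau=0$, so $w(\tau)$ has a limit $w^*$ there. Let $u^*$ be an accumulation point of $\pi_\tau(w(\tau))$ as $\tau\to0$. Then $w^*=q+\mathcal Mu^*$. Lemma 3.3 with $w=w(\tau)$ shows that $\operatorname{gap}(\pi_\tau(w(\tau)))\le2\ell\tau$, so $u^*$ solves (2.3). Finally, for large $\sigma$,

$$\|w-w^*\|_\infty\le\frac{\eta\tau_*}4+C_1\int_0^{\tau_*}\log(3+\rho/\tau)\,d\tau\le C\,\frac{L\,(3+\log(3\sigma))}{\sigma\rho^2}\le\frac1\rho\le\varepsilon .$$

None of the conditions on $\sigma$ involves $\rho$ or $N$. □

We can now state the main result.

**Theorem 3.5.** *Consider either (1.1) under Assumption 2.2 or the game (1.2) under Assumption 2.3, discretized as in Section 2. There are $\bar h,\sigma,C_0,C>0$, depending only on the matrices, $K$ with its representation, $T$ and the Runge-Kutta method, with the following property.*

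*Let $h\le\bar h$ and $0<\varepsilon\le1$. Let $R\ge3$ bound $x^0,f,d,w^0$, and for the game also $a_\nu,b_\nu$, in the supremum norm. Then Algorithm 1 with $\rho=C_0R/\varepsilon$ performs at most*

$$C\log^2(R/\varepsilon)$$

*Newton steps, each of cost $O(N)$, and returns $u\in K^N$ with $\operatorname{gap}(u)\le\varepsilon$.*

*For (1.1), the associated state satisfies $\|x-x^*\|_\infty\le\varepsilon$, where $x^*$ is the state of a discrete solution. For the game, $\|x-x^*\|_2^2\le C\varepsilon$, where $x^*$ is the state of the discrete Nash equilibrium.*

*Proof.* We have $\|q\|_\infty\le CR$ and $\|\mathcal M\|_\infty\le C$. The step count and the bound on the gap therefore follow from Theorems 2.7, 2.9 and 3.4.

For (1.1), replace $K$ by $K\times\{0\}\subset\mathbb R^{m+s}$ and append $x_n$ to $w_n$. This does not change the iterates $u^k$. By Theorem 2.7 the enlarged operator satisfies the maximum principle with constant $2\kappa$, so Theorem 3.4 bounds the state error.

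For the game, (2.8) gives

$$c_1\|u-u^*\|_-^2\le\langle u-u^*,w-w^*\rangle\le\langle u-u^*,w\rangle\le T\varepsilon ,$$

and $\|x-x^*\|_2\le C\|u-u^*\|_-$. □

**Remark 3.6.**

1. The value $\sigma_0$ need not be known in order to reach a small gap. By Lemma 3.1 the algorithm is well defined for every $\sigma$. One can run it with $\sigma=2,4,8,\dots$ until the output is feasible and has gap at most $\varepsilon$. This changes the step count by at most a constant factor.
2. For a box, Remark 2.10 shows that the step count is uniform over the matrices $E+\operatorname{diag}(\alpha_i)$ with $0\le\alpha_i\le1$. It does not deteriorate as these control costs vanish.

## 4 Examples

### 4.1 Problems covered by the theory

*Initial value problems.* If $E$ is positive definite, Assumption 2.2 holds for all $A,B,D$. Suppose next that the system is passive, that is,

$$x^TJ(Ax+Bu)\le u^T(Dx+Eu)\qquad\text{for all }x,u,$$

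with some symmetric positive definite $J$. Taking $x=0$ shows that $E$ is positive semidefinite. Taking $u=tr$ with $r\in\ker E$ and $t\to\pm\infty$ gives $D^Tr=JBr$. Hence every passive system in which $r^TEr=0$ implies $Er=0$ is covered. This includes all passive systems with symmetric $E$.

*Optimal control.* For a single player we drop the index $\nu$.

**Proposition 4.1.** *If $E,Q,S$ are symmetric positive semidefinite and $E+B^TQB$ is positive definite, then Assumption 2.3 holds.*

*Proof.* Condition (a) holds with $J=E+B^TQB$. For the response $x=BU+\hat z$ to $u$ we have $|\hat z(t)|\le C\int_0^t|U|$. Also $|E^{1/2}U(t)|^2\le T\mathcal Q(u)$. Since $J$ is positive definite,

$$|U(t)|\le C\Big(\sqrt{\mathcal Q(u)}+|Q^{1/2}x(t)|+\int_0^t|U|\Big).$$

Gronwall's lemma gives $\int_0^T|U|^2\le C\mathcal Q(u)$. Finally, $Z=\ker E\cap\ker(SB)$, so

$$\operatorname{dist}(U(T),Z)\le C\big(|E^{1/2}U(T)|+|S^{1/2}x(T)|+|\hat z(T)|\big)\le C\sqrt{\mathcal Q(u)} .\qquad\square$$

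Theorem 3.5 thus applies to every such convex linear-quadratic problem over a polytope, regardless of the number and arrangement of its bang-bang and singular arcs.

*Games.* Let each player steer a scalar stock by $\dot x_\nu=u_\nu\in[0,1]$, with running cost

$$\tfrac12M_{\nu\nu}x_\nu^2+x_\nu\sum_{\mu\ne\nu}M_{\nu\mu}x_\mu+a_\nu(t)x_\nu+d_\nu(t)u_\nu$$

and no terminal cost. Then $E=0$ and $\mathcal Q(u)=\int U^TMU$. Assumption 2.3 holds whenever $M$ has positive diagonal and is strictly diagonally dominant by rows and by columns. No symmetry is needed.

### 4.2 A lower bound for the semismooth Newton method

Take $\dot x=u$, $x(0)=2$, $T=1$ and $K=[-1,1]$. We consider two problems:

- the DVI (1.1) with $D=1$ and $d=E=0$, for which $w_n=x_n$;
- the minimization of $\frac12\int_0^1x^2dt$, for which $w_n=w_{n+1}+hx_n$ and $w_{N+1}=0$.

Both satisfy the hypotheses of Theorem 3.5. The method of [19] applies semismooth Newton steps to these linear equations together with

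$$x_n=x_{n-1}+hu_n,\qquad u_n-\Pi_K(u_n-w_n)=0,\qquad n=1,\dots,N .$$

Its active set can advance by only one node per step, an effect that is familiar from obstacle problems [4].

**Proposition 4.2.** *In either problem, start the semismooth Newton method from zero. For arbitrary step lengths and arbitrary nonsingular elements of the generalized Jacobian, every iterate with index $k<N$ has state error at least $1$ at the final time.*

*Proof.* We claim that after $k$ steps all unknowns with $n>k$ vanish. This is true for $k=0$. Suppose that it holds for $k$. Then $u_n-w_n$ lies in the interior of $K$ for $n>k$, and there the linearized projection equation reads $w_n=0$.

In both problems the full Newton point therefore has $w_n=x_n=0$ for $n>k$, and $u_n=0$ for $n>k+1$. Every affine combination of this point and the current iterate vanishes for $n>k+1$, which proves the claim. Thus $x_N=0$ for $k<N$, whereas every feasible trajectory has $x_N\ge1$. □

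## Summary and Outlook

Under Assumption 2.2 or 2.3, Runge-Kutta discretizations of affine DVIs obey a maximum principle with a mesh-independent constant. As a consequence, the logit path moves with logarithmic speed in the maximum norm, and Newton's method converges within a distance proportional to the smoothing parameter. Together these facts give the global bound of $O(\log^2(1/\varepsilon))$ steps.

The constants depend on the horizon and on angles between finitely many subspaces, and they may be large. We have not tested the method numerically. The analysis does not cover state constraints, singular arcs of higher order, state-control products in the costs, or games that violate (2.4). In particular, we make no claim about the two specific test games of [19]. We also do not know whether $\log^2(1/\varepsilon)$ can be reduced to $\log(1/\varepsilon)$.
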